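# A sharp threshold in the number of outputs triggers feature sharing in wide Bayes-optimal one-hidden-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** At infinite width, a Bayesian network with $D$ outputs is equivalent to $D$ separate networks. We determine how many outputs it takes to break this equivalence when the training set size $P$ and the width $N_1$ diverge at fixed $\alpha=P/N_1$. We consider one hidden layer with a Lipschitz, non-affine activation, Gaussian inputs of dimension $N_0$, and noisy labels from a teacher drawn from the prior. The width is $N_1=N_0^{\nu+o(1)}$, with $\nu>1$ not an integer. For every $\gamma=\lim D/N_0\in[0,\infty]$, we prove that the free energy is given by an explicit action with one order parameter per layer. We also obtain the generalization error, for all but countably many $\alpha$. Below an explicit value $\gamma_c(\alpha)$, the outputs are independent to leading order and training them together brings no gain. Above it, they share an extensive amount of information, and the error jumps below that of every shape-renormalized kernel $Q\otimes K^{\rm NNGP}$. The main tool is a dimension-free inequality: given many outputs, one more output is close to a Gaussian process with the posterior mean kernel.

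---

*Introduction—* Neal observed that the outputs of an infinitely wide Bayesian network are independent Gaussian processes, so that the labels of one output teach nothing about another [1]. MacKay saw this as a basic defect of the limit, since hidden units are supposed to hold features that all outputs can use [2].

Baglioni *et al.* [3] returned to this problem in the proportional limit $P\propto N_1$. Building on Refs. [4,5], they described a network with a fixed number $D$ of outputs by the kernel $Q\otimes K^{\rm NNGP}$, where $K^{\rm NNGP}$ is the infinite-width kernel. They identified the $D\times D$ matrix $Q$ with the overlaps of the readout weights. This kernel shape renormalization is exact for linear networks [6] and rests on a heuristic Gaussian equivalence otherwise. It has been extended to deep networks [7], and is predicted to be modified at large load by the condensation of a few units [8]. Its predictor is still a combination of NNGP kernel functions centered on the training inputs. The question raised by Neal and MacKay therefore remains: when do the outputs find common features, and how much do they gain?

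For a single output and a random teacher, a proportional number of examples gives no gain over kernel methods [9,10]. Feature learning is predicted at $P\propto N_0N_1$ by non-rigorous replica and cavity computations [11,12], and exact formulas are proved at fixed width [13]. For vector-valued labels there are replica results on sparsely connected networks [14] and on matrix factorization [15]. It has long been argued that many outputs favor representation learning [16,17]. We know of no exact threshold or learning curve for a wide nonlinear network with many outputs.

In the following, we solve this problem for Gaussian inputs, a matched teacher, and a hidden layer polynomially wider than the input, with the exponent restriction stated below. We prove (i) an effective action valid for any number of outputs, (ii) a formula for the generalization error, and (iii) the existence of a first-order transition at $D=\gamma_cN_0$, where the outputs start to share features. All proofs are in the Supplemental Material (SM).

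*Problem setting—* The network is

$$f(x;\theta)=\frac{1}{\sqrt{N_1}}\,v\,\sigma\!\left(\frac{wx}{\sqrt{N_0}}\right),\qquad w\in\mathbb R^{N_1\times N_0},\quad v\in\mathbb R^{D\times N_1}.$$

The weights $\theta=\{w,v\}$ have independent standard Gaussian priors. Other prior variances can be absorbed in $\sigma$. We assume that $\sigma$ is Lipschitz and not affine, which covers Erf, tanh and ReLU.

The inputs $X=\{x^\mu\}_{\mu\le P}$ are independent standard Gaussian vectors. The labels $Y=\{y^\mu\}$ are $y^\mu=f(x^\mu;\theta^*)+\sqrt T z^\mu$, where $\theta^*$ is drawn from the prior, the $z^\mu$ are standard Gaussian, and $T>0$ is fixed. The posterior is then the Gibbs measure of the loss $\mathcal L=\frac12\sum_\mu\|y^\mu-f(x^\mu;\theta)\|^2$ at temperature $T$. We write $\langle\cdot\rangle$ for its average, $Z$ for the prior average of $e^{-\mathcal L/T}$, and $\mathbb E$ for the average over teacher and data.

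We take $N_0\to\infty$ with

$$\frac{P}{N_1}\to\alpha\in(0,\infty),\qquad \frac{D}{N_0}\to\gamma\in[0,\infty],\qquad \frac{\log N_1}{\log N_0}\to\nu\in(1,\infty).\tag{1}$$

Let $\sigma=\sum_kc_k\,\mathrm{he}_k$ be the expansion in orthonormal Hermite polynomials. **We assume that $\nu$ is not an integer, or else that $c_\nu=0$.** These assumptions hold throughout Theorems 1–3. Define

$$\kappa(q)=\sum_{k>\nu}c_k^2q^k .$$

This is the part of the NNGP kernel that kernel regression cannot learn from $P$ examples [18]. Since $\sigma$ is not a polynomial, $\kappa(1)>0$.

*Effective action for networks with many outputs—* For $p,q\in[0,1)$, set $R(p)=-p-\log(1-p)$ and

$$S(p,q)=R(p)+\frac{R(q)}{\gamma}+\alpha\log\left(1+\frac{e(p,q)}{T}\right),\qquad e(p,q)=\kappa(1)-p\,\kappa(q).\tag{2}$$

For $\gamma=0$ we fix $q=0$, and for $\gamma=\infty$ we fix $q=1$. In both cases the term $R(q)/\gamma$ is omitted.

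**Theorem 1.** *The mutual information between teacher and labels, and the free energy, satisfy*

$$\frac{2}{N_1D}\,I(\theta^*;Y\mid X)\to\min S,\qquad -\frac{2}{N_1D}\,\mathbb E\log Z\to\alpha+\min S .$$

The two limits are equivalent, because $I=-\mathbb E\log Z-PD/2$. For $0<\gamma<\infty$, the saddle-point equations are

$$\frac{p}{1-p}=\frac{\alpha\,\kappa(q)}{T+e},\qquad \frac{q}{1-q}=\frac{\alpha\gamma\,p\,\kappa'(q)}{T+e}.$$

One can read $p$ and $q$ as the teacher-student overlaps of the outgoing and incoming weights of a hidden unit. Each layer can be learned only to the extent that the other is. At $p=1$, the second equation has the form predicted for one output with known readout in Ref. [12]. The structure with two overlaps resembles that of Ref. [15].

*Generalization error for any number of outputs—* Let $(x^0,y^0)$ be a new example and $\Gamma=\langle f(x^0;\theta)\rangle$ the mean prediction. The error per output is

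$$\epsilon=\frac1D\,\mathbb E\|f(x^0;\theta^*)-\Gamma\|^2 .$$

No predictor has a smaller error. The generalization loss used in Ref. [3] is $\mathbb E\langle\|y^0-f(x^0;\theta)\|^2\rangle=D(T+2\epsilon)$.

**Theorem 2.** *Let $e_-$ and $e_+$ be the smallest and largest values of $e(p,q)$ on the minimizers of $S$. Then*

$$e_-\le\liminf\epsilon\le\limsup\epsilon\le e_+ .$$

*For each $\gamma$, we have $e_-=e_+$ for all but countably many $\alpha$. When $e_-=e_+$, the predictive law of $y^0$ has mean relative entropy $o(D)$ with respect to $\mathcal N(\Gamma,(T+\epsilon)\mathbb 1)$.*

In particular, $D$ networks trained separately, each with one output, have error $\kappa(1)$.

*Output-output dependence appears at a sharp threshold—* Let $Y_a\in\mathbb R^P$ collect the labels of output $a$. We measure the dependence among the outputs by their total correlation,

$$\mathcal C=\frac{2}{N_1D}\,\mathbb E\,\mathrm{KL}\Big(p(Y\mid X)\,\Big\|\,\prod_{a}p(Y_a\mid X)\Big).$$

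This is the normalized gain in log-evidence of one network over $D$ separate ones. It vanishes at infinite width. Define

$$\frac1{\gamma_c}=\sup_{0<p,q<1}\frac{1}{R(q)}\left[-\alpha\log\left(1-\frac{p\,\kappa(q)}{T+\kappa(1)}\right)-R(p)\right].\tag{3}$$

**Theorem 3.** *For every $\alpha>0$ we have $0<\gamma_c<\infty$, and*

$$\mathcal C\to\alpha\log(1+\kappa(1)/T)-\min S .$$

*There is $\Delta>0$, independent of $\gamma$, such that the following hold.*

1. *If $\gamma<\gamma_c$, then $\mathcal C\to0$ and $\epsilon\to\kappa(1)$.*
2. *If $\gamma>\gamma_c$, then $\lim\mathcal C>0$ and $\limsup\epsilon\le\kappa(1)-\Delta$. If also $\gamma<\infty$, the rows of $w$ align with those of the teacher:*
$$\liminf\ \mathbb E\Big\langle\frac1{N_1}\sum_i\max_j|\cos(w_i,w^*_j)|\Big\rangle\ge\frac{\Delta}{\kappa(1)} .$$
3. *For every $\gamma$, any predictor $\hat f_a(x)=\sum_\mu A_{a\mu}K(x,x^\mu)$, with a fixed kernel $K$ and arbitrary data-dependent coefficients, has error at least $\kappa(1)-o(1)$. This includes the predictor of $Q\otimes K^{\rm NNGP}$ for every data-dependent $Q$.*
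4. *For every $\gamma<\infty$, $\ \mathbb E\,\|\langle vv^T\rangle/N_1-\mathbb 1\|_{\rm op}\to0$.*

Neal's equivalence thus holds to leading order up to $\gamma_cN_0$ outputs, and then fails abruptly. The required number of outputs is set by the input dimension, and is a vanishing fraction of the width. The readout overlaps have the same limit on both sides of the transition.

*The outputs communicate through a learned kernel—* Gaussian equivalence is often obtained by averaging over a fresh input. This is not available here, because one input has only $N_0$ degrees of freedom and its label has a comparable number. We use instead the Gaussian readout weights of one additional output.

**Theorem 4.** *Let $A\succeq\mathbb 1$ be a random symmetric matrix with $\Lambda=\mathbb E\|A-\mathbb EA\|^2<\infty$, in Frobenius norm. Given $A$, let $\xi_1,\dots,\xi_D$ be independent with law $\mathcal N(0,A)$. Set $A_a=\mathbb E[A\mid\xi_1,\dots,\xi_a]$. Then*

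$$\sum_{a=1}^D\mathbb E\,\mathrm{KL}\big(p(\xi_a\mid\xi_1,\dots,\xi_{a-1})\,\big\|\,\mathcal N(0,A_{a-1})\big)\le\frac\Lambda2\log(1+D).$$

For the network, take $\xi_a=Y_a/\sqrt T$ and $A=\mathbb 1+K_w/T$, where $K_w$ is the empirical kernel of the hidden layer. Then $\Lambda=O(P^2/N_1)$ for any inputs of norm $O(\sqrt{N_0})$. The total error is $O(P\log(1+D))$, spread over $PD$ labels. When $D$ is large, a typical output therefore sees the earlier ones only through the posterior mean of $K_w$.

The proof combines an inequality of Ledoux, Nourdin and Peccati [19] with a telescoping sum in the spirit of Ref. [20]. We use Theorem 4 to compute the information carried by additional examples, as Ref. [21] does for linear regression. This gives a Hamilton–Jacobi equation, in the sense of Refs. [22,23], which we integrate exactly.

*Discussion—* We have obtained the exact learning curve of a wide nonlinear network in the proportional limit, with both layers unknown and any number of outputs. The results do not contradict Ref. [3], which concerns fixed $D$ and general labels. They show that the modest feature learning found there is not a property of the proportional limit itself: with the same prior and the same load, enough outputs make the hidden units specialize.

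The proofs need Gaussian inputs and a teacher drawn from the prior. They do not cover $N_1\propto N_0$, or integer $\nu$ with $c_\nu\ne0$. They concern the equilibrium posterior, and say nothing on the time that Langevin dynamics or Adam needs to reach it.

### References

[1] R. M. Neal, *Bayesian Learning for Neural Networks* (Springer, 1996).
[2] D. J. C. MacKay, in *Neural Networks and Machine Learning* (Springer, 1998).
[3] P. Baglioni, L. Giambagli, A. Vezzani, R. Burioni, P. Rotondo, R. Pacelli, arXiv:2412.15911.
[4] Q. Li, H. Sompolinsky, Phys. Rev. X **11**, 031059 (2021).
[5] R. Pacelli *et al.*, Nat. Mach. Intell. **5**, 1497 (2023).
[6] F. Bassetti, M. Gherardi, A. Ingrosso, M. Pastore, P. Rotondo, arXiv:2406.03260.
[7] P. Baglioni *et al.*, arXiv:2605.29684.
[8] *Two-fluid kernel renormalization: condensation of hidden units in Bayesian neural networks*, arXiv:2612.35680.
[9] H. Cui, F. Krzakala, L. Zdeborová, arXiv:2302.00375.
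[10] F. Camilli, D. Tieplova, E. Bergamin, J. Barbier, PMLR **291**, 757 (2025).
[11] J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, R. Skerk, arXiv:2505.24849.
[12] M.-T. Nguyen, J. Barbier, arXiv:2605.10395.
[13] B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborová, NeurIPS (2018).
[14] H. Yoshino, arXiv:2302.07419.
[15] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, L. Zdeborová, IEEE Trans. Inf. Theory **62**, 4228 (2016).
[16] J. Baxter, Mach. Learn. **28**, 7 (1997).
[17] L. Aitchison, arXiv:1910.08013.
[18] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari, Ann. Statist. **49**, 1029 (2021).
[19] M. Ledoux, I. Nourdin, G. Peccati, Geom. Funct. Anal. **25**, 256 (2015).
[20] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008).
[21] G. Reeves, H. D. Pfister, IEEE Trans. Inf. Theory **65**, 2252 (2019).
[22] J.-C. Mourrat, Ann. H. Lebesgue **4**, 453 (2021).
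[23] H.-B. Chen, J.-C. Mourrat, J. Xia, Ann. H. Lebesgue **5**, 1161 (2022).
[24] D. Guo, S. Shamai, S. Verdú, IEEE Trans. Inf. Theory **51**, 1261 (2005).
[25] W. Beckner, Proc. Natl. Acad. Sci. USA **89**, 4816 (1992).
[26] J. A. Tropp, in *High Dimensional Probability VII* (Birkhäuser, 2016).
[27] O. Catoni, *PAC-Bayesian Supervised Classification* (IMS, 2007).

---

# Supplemental Material

## I. Notation and standard tools

We write $d=N_0$ and $N=N_1$, and drop the star from the teacher. The constants $C,c>0$ do not depend on $d$ and may change from line to line. The norm $\|\cdot\|$ is Euclidean, Frobenius, or that of $L^2$ under the input law. All entropies and informations are conditional on the inputs. We use three known facts.

**(a) Gaussian channels [24].** Suppose a function $U$ of the weights is observed as $\sqrt s\,U+\zeta$, with $\zeta$ an independent white noise, possibly together with other data. The information on the weights is concave in $s$. Its derivative is half the minimal mean square error on $U$.

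**(b) Spherical harmonics [18,25].** Let $Y_{kj}$, with $j\le L_k\sim d^k/k!$, be orthonormal harmonics of degree $k$ on $S^{d-1}$. Then $\sum_jY_{kj}(w)Y_{kj}(x)=L_kG_k(w\cdot x)$, where $G_k$ is the Gegenbauer polynomial with $G_k(1)=1$. For fixed $k$, we have $G_k(t)=t^k+O(1/d)$ uniformly on $[-1,1]$, and $\sqrt{L_k}\,G_k(t/\sqrt d)\to\mathrm{he}_k(t)$ coefficientwise. Polynomials of bounded degree on the sphere are hypercontractive: $\|g\|_{L^4}\le C\|g\|_{L^2}$. The Poincaré inequality reads $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2/(d-1)$.

**(c) Matrix sums [26].** Independent positive semidefinite $L\times L$ matrices, with $L\ge2$, satisfy

$$\mathbb E\Big\|\sum_iM_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EM_i\Big\|_{\rm op}+C\log L\;\mathbb E\max_i\|M_i\|_{\rm op}.$$

We enlarge the problem by a side channel. The data $\mathcal D(n,D,s)$ consist of $n$ examples and, for each output $a\le D$, the observation $\sqrt s f_a+\zeta_a$ of the function $f_a\in L^2$ in white noise. Let $I(n,D,s)$ be their information on $\theta$, and $\epsilon(n,D,s)$ the minimal error per output. This error is nonincreasing in each argument. Set

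$$\mathcal I_d(t,r)=\frac{2}{ND}\,I(\lfloor tN\rfloor,D,rN),\qquad\text{so that}\quad\partial_r\mathcal I_d=\epsilon(\lfloor tN\rfloor,D,rN).$$

Since the Gaussian law maximizes entropy at given variance,

$$\begin{aligned}0&\le I(n+1,D,s)-I(n,D,s)\le\tfrac D2\log\big(1+\epsilon(n,D,s)/T\big),\\ 0&\le I(n,D+1,s)-I(n,D,s)\le C(n+s).\end{aligned}\tag{S1}$$

In Secs. III–VI we prove that, for $0<\gamma<\infty$ and $t,r\ge0$,

$$\mathcal I_d(t,r)\to\min_{p,q}\Big\{R(p)+\frac{R(q)}\gamma+t\log\Big(1+\frac{e(p,q)}T\Big)+r\,e(p,q)\Big\}.\tag{S2}$$

At $t=\alpha$ and $r=0$, this is Theorem 1.

## II. Gaussianity of an additional output

We prove Theorem 4. Consider a centered law with smooth density and Stein kernel $\tau$, meaning that $\mathbb E[\xi\cdot\nabla g(\xi)]=\mathbb E\operatorname{Tr}[\tau(\xi)\nabla^2g(\xi)]$ for test functions $g$. Let $\mathsf s=\mathbb E\|\tau-\mathbb 1\|^2$, and let $\mathsf j$ be the Fisher information relative to the standard Gaussian. Theorem 2.2 of Ref. [19] bounds the relative entropy with respect to the standard Gaussian by $\frac12\mathsf s\log(1+\mathsf j/\mathsf s)$.

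Condition on $\xi_1,\dots,\xi_{a-1}$ and write $\bar A=A_{a-1}\succeq\mathbb 1$. The law of $\bar A^{-1/2}\xi_a$ is a mixture of centered Gaussians with covariances $\bar A^{-1/2}A\bar A^{-1/2}$. Gaussian integration by parts shows that $\bar A^{-1/2}A_a\bar A^{-1/2}$ is a Stein kernel. Hence $\mathbb E\,\mathsf s_a\le\mathbb E\|A_a-A_{a-1}\|^2$. Martingale increments are orthogonal, so $\sum_a\mathbb E\,\mathsf s_a\le\Lambda$.

Relative Fisher information is convex in the law, so

$$\mathbb E\,\mathsf j_a\le\mathbb E\operatorname{Tr}\big[(A-\bar A)A^{-1}(A-\bar A)\bar A^{-1}\big]\le\mathbb E\|A-\bar A\|^2\le\Lambda .$$

The function $\mathsf s\log(1+\mathsf j/\mathsf s)$ is concave, homogeneous of degree one, and nondecreasing in each variable. The sum of the mean relative entropies is therefore at most $\frac12\Lambda\log(1+D)$. ∎

## III. Reduction to finitely many harmonics

Suppose $f=f'+f''$, where all three are functions of the same weights. Split each noise into independent parts carrying fractions $1-\tau$ and $\tau$ of its variance. The data of $f$ are the sum of the data of $f'$ with the first part and the data of $f''$ with the second. These two sets of data are independent given the weights and inputs. By concavity in (a),

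$$I[f]\le\frac{I[f']}{1-\tau}+I'',\tag{S3}$$

where $I''$ is the information in the second set. The roles of $f$ and $f'$ can be exchanged. There are two consequences, valid for every $D$.

- If $\mathbb E\|f''\|^2\le\eta D$, then $I''\le CND\eta/\tau$. Taking $\tau=\sqrt\eta$, we see that $\mathcal I_d$ changes by $O(\sqrt\eta)$.
- Suppose $\mathbb E\|f''\|^2\le CD$ and each $f''_a$ lies in a fixed space of dimension $L''=o(N)$. Then $I''\le\frac12DL''\log(1+CN/(\tau L''))=o(ND)$, and $\mathcal I_d$ changes by $o(1)$.

Let $\hat w_i$ and $\hat x$ be the normalized vectors. We replace $\sigma(w_i\cdot x/\sqrt d)$ by $\sigma(\sqrt d\,\hat w_i\cdot\hat x)$, and then by $\sum_{k\le m}c_k\sqrt{L_k}\,G_k(\hat w_i\cdot\hat x)$. By the Lipschitz property and (b), the mean square error tends to $\sum_{k>m}c_k^2$. We then drop the degrees $k<\nu$, which span a space of dimension $o(N)$. The right side of (S2) is continuous under uniform convergence of $\kappa$. It therefore suffices to prove (S2) for this reduced model, with $m$ fixed and large.

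In Secs. IV–VI we assume $0<\gamma<\infty$. There, $w_i$ and $x^\mu$ denote unit vectors, and $\kappa$ is truncated at degree $m$. Let $k$ run over the degrees $\nu<k\le m$, and define

$$\varphi(x)=(Y_{kj}(x))_{kj},\qquad\phi(w)=(c_kL_k^{-1/2}Y_{kj}(w))_{kj},\qquad F=N^{-1/2}\sum_iv_i\,\phi(w_i)^T,$$

where $v_i\in\mathbb R^D$ is a column of $v$. Then $f(x)=F\varphi(x)$. Given $w$, the rows of $F$ are independent centered Gaussians with covariance $\Sigma_w=N^{-1}\sum_i\phi(w_i)\phi(w_i)^T$. Moreover,

$$\phi(w)\cdot\varphi(x)=\sigma_d(\sqrt d\,w\cdot x),\qquad\phi(w)\cdot\phi(w')=\kappa_d(w\cdot w').$$

Here $\sigma_d$ is a polynomial with bounded coefficients, and $\kappa_d=\sum_kc_k^2G_k=\kappa+O(1/d)$. The scaling (1) gives

$$k\ge2,\qquad N/L_k\le d^{-c},\qquad D/N\le d^{-c}.\tag{S4}$$

## IV. Computation of the information carried by new examples

By (a) and (S1), every subsequence has a further subsequence along which $\mathcal I_d$ converges locally uniformly. The limit $\mathcal I$ is Lipschitz, and concave in $r$. Let $\bar\epsilon(t,r)$ be its right derivative in $r$.

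**Proposition S1.** *For $r>0$ and $0<\delta<t$,*

$$\mathcal I(t+\delta,r)-\mathcal I(t,r)\le\delta\log\Big(1+\frac{\bar\epsilon(t,r)}T\Big)\le\mathcal I(t,r)-\mathcal I(t-\delta,r).$$

The proof uses the following concentration estimate.

**Lemma S2.** *If $n,s=O(N)$, the information density $j=\log[p(\mathcal D\mid\theta)/p(\mathcal D)]$ has variance $O(ND^2)$.*

*Proof.* We start with a general bound. Let $j'$ be the information density between a parameter and an observation $U+\zeta$, where $U$ is a function of the parameter. Then

$$\mathbb Ej'^2\le C(1+\mathbb E\|U\|^4).\tag{S5}$$

Indeed, $\mathbb Ee^{-j'}\le1$ controls the negative part. Jensen's inequality bounds $j'$ above by the average of $\frac12\|U-U'\|^2+\zeta\cdot(U-U')$ over an independent copy $U'$. The bound (S5) also holds for any randomized function of the observation, by data processing for the convex function $x(\log_+x)^2$.

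The independent sources of randomness are the pairs $(x^\mu,z^\mu)$, the units $(w_i,v_i)$, and the white noise $\zeta$. The Efron–Stein inequality gives $\operatorname{Var}j\le\sum_b\mathbb E(j-j_b)^2$, where $j_b$ is any variable that does not depend on source $b$.

For an example, let $j_b$ be the density with that example deleted. The difference is an information density conditional on the other data, with $U=f(x^\mu)/\sqrt T$. It contributes $O(D^2)$.

For a unit, let $j_b=\log[p(\mathcal D\mid\theta)/p(\mathcal D\mid w_i,v_i)]$. The unit enters the data additively and cancels from this ratio. The difference $j-j_b$ is the information density between the unit and the data. The data are obtained by adding the other units to a Gaussian observation of this unit's signal $U$, and $\mathbb E\|U\|^4=O(D^2)$. The contribution is again $O(D^2)$.

For the white noise, $\nabla_\zeta j=\sqrt s\,(F-\mathbb E[F\mid\mathcal D])$. The Gaussian Poincaré inequality gives a contribution $O(ND)$. ∎

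*Proof of Proposition S1.* By right continuity of $\bar\epsilon$ in $r$, we may assume that $\mathcal I(t,\cdot)$ is differentiable at $r$. Put $s=rN$ and $\bar\epsilon=\bar\epsilon(t,r)$. Concavity gives $\epsilon(\lfloor tN\rfloor,D,s)\to\bar\epsilon$. The first inequality then follows from (S1) and the monotonicity of $\epsilon$. We prove the second in five steps.

*Step 1: choice of sizes.* Write $\varphi_\mu=\varphi(x^\mu)$, and let $B$ stack the matrix $\sqrt s\,\mathbb 1$ on the $n$ rows $\varphi_\mu^T/\sqrt T$. The data of output $a$ form the vector $\xi_a=BF_a+{}$standard noise. Theorem 4 applies given the inputs, with $A=\mathbb 1+B\Sigma_wB^T$ and $\mathbb E\Lambda\le\mathbb E\|B\phi(w_1)\|^4/N\le CN$. Call its $a$-th term $\mathrm{KL}(n,a)$. Then $\sum_{a\le D}\mathrm{KL}(n,a)\le CN\log D$.

Let $\iota(n,a)=I(w_1;\mathcal D(n,a,s))$, which is nondecreasing in $n$. The units are independent and exchangeable, so $\iota(n,a)\le I(n,a,s)/N\le CD$.

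Average over $D-\sqrt D\le a\le D$ and $|n-tN|\le N/\log d$. By Markov's inequality and (S4), some pair $(n,a)$ in this window satisfies

$$\mathrm{KL}(n,a)=o(N),\qquad\iota(n,a-1)-\iota(n-1,a-1)\le d^{-c}.\tag{S6}$$

By (S1), using this pair in place of $(\lfloor tN\rfloor,D)$ does not change $\mathcal I$. We rename $a$ as $D$.

*Step 2: the entropy of a block of examples.* Let $b=\lfloor\delta N\rfloor$. The increment $I(n,D,s)-I(n-b,D,s)$ is the entropy of the last $b$ labels given the other data, minus that of their noise. Apply the chain rule over outputs, and condition each term on the data of all other outputs. By exchangeability, the entropy is at least $D$ times that of the last $b$ labels of output $D$, given everything else.

Let $\pi$ be the law of $w_1$ given $\mathcal D(n,D-1,s)$. Set $\Sigma=\int\phi\phi^Td\pi$, which is the conditional mean of $\Sigma_w$. Given these data, $\xi_D$ is centered with covariance $\mathbb 1+B\Sigma B^T$. Its mean entropy is the Gaussian value minus $\mathrm{KL}(n,D)$, while the entropy of any subvector is at most the Gaussian value. So the conditional entropy of its last $b$ coordinates is at least the Gaussian value minus $\mathrm{KL}(n,D)$.

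In the Gaussian model, we bound this value below by conditioning each of the $b$ coordinates on all the others. The examples are exchangeable, and we obtain

$$I(n,D,s)-I(n-b,D,s)\ge\frac{bD}{2}\,\mathbb E\log\Big(1+\frac VT\Big)-o(ND),\tag{S7}$$

where

$$V=\varphi_n^T\Sigma(\mathbb 1+J\Sigma)^{-1}\varphi_n,\qquad J=s\mathbb 1+T^{-1}\sum_{\mu<n}\varphi_\mu\varphi_\mu^T .$$

Since $V\ge0$, it remains to show that $V\ge\bar\epsilon-o(1)$ in probability.

*Step 3: removing one example from the learned kernel.* The matrix $\Sigma$ depends on $x^n$. Let $\pi'$ be the law of $w_1$ given $\mathcal D'=\mathcal D(n-1,D-1,s)$, and define $\Sigma'$ and $V'$ with $\pi'$ in place of $\pi$. By (S6), $\mathbb E\,\mathrm{KL}(\pi\|\pi')\le d^{-c}$. By Pinsker's inequality, the measure $|\pi-\pi'|$ has mean mass at most $d^{-c}$.

We have

$$V=\max_\chi\big\{2\varphi_n^T\Sigma\chi-\chi^T(\Sigma+\Sigma J\Sigma)\chi\big\}.$$

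Insert the maximizer for $V'$, which is $\chi=(\mathbb 1+J\Sigma')^{-1}\varphi_n$. Expanding, and then using Cauchy–Schwarz, gives

$$\begin{aligned}V&\ge V'+\chi^T(\Sigma-\Sigma')\chi-\|J^{1/2}(\Sigma-\Sigma')\chi\|^2\\&\ge V'-\eta\big(1+\|J^{1/2}(\Sigma+\Sigma')J^{1/2}\|_{\rm op}\big),\end{aligned}\tag{S8}$$

where $\eta=\int(\phi\cdot\chi)^2\,d|\pi-\pi'|$.

Given $\mathcal D'$, the quantity $\phi(w)\cdot\chi$ is a polynomial in $x^n$ of degree at most $m$. Since $J\succeq s\mathbb 1$, its squared $L^2$ norm is

$$\|(\mathbb 1+\Sigma'J)^{-1}\phi\|^2\le s^{-1}\|(\mathbb 1+J^{1/2}\Sigma'J^{1/2})^{-1}J^{1/2}\phi\|^2\le\phi^TJ\phi/s .$$

We have $\mathbb E[\pi\mid\mathcal D',x^n]=\pi'$, so hypercontractivity gives

$$\mathbb E\int(\phi\cdot\chi)^4\,d(\pi+\pi')\le C\,\mathbb E\big(\phi(w_1)^TJ\phi(w_1)/s\big)^2\le C .$$

By Cauchy–Schwarz, $\mathbb E\eta\le d^{-c}$.

By Jensen's inequality, the operator norm in (S8) has mean at most $2\,\mathbb E\|\Sigma_w^{1/2}J\Sigma_w^{1/2}\|_{\rm op}$. Fact (c) and (S4) give $\mathbb E\|\Sigma_w\|_{\rm op}\le C\log d/N$. Apply (c) again to the sum over $\mu$, given $w$. Every moment of $\varphi_\mu^T\Sigma_w\varphi_\mu$ is bounded, so the maximum over $\mu$ has mean $d^{o(1)}$. The operator norm in (S8) therefore has mean $d^{o(1)}$, and $V\ge V'-o(1)$ in probability.

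*Step 4: averaging over the input.* Write $V'=\varphi(x^n)^TM\varphi(x^n)$, where $M=\Sigma'(\mathbb 1+J\Sigma')^{-1}$ is independent of $x^n$ and $0\preceq M\preceq\Sigma'$. The mean over $x^n$ is $\operatorname{Tr}M$. For a unit tangent vector $u$,

$$|\partial_uV'|^2\le4(\varphi^T\Sigma'\varphi)(\partial_u\varphi^T\Sigma'\partial_u\varphi)\le4d\int\sigma_d^2\,d\pi'\,\Big(\int\sigma_d'^{\,4}\,d\pi'\Big)^{1/2}\Big\|\int ww^Td\pi'\Big\|_{\rm op}^{1/2}.$$

By Jensen's inequality, $\mathbb E\|\int ww^Td\pi'\|^2\le\mathbb E\|N^{-1}\sum_iw_iw_i^T\|^2\le1/N+1/d$. The Poincaré inequality now gives $\mathbb E(V'-\operatorname{Tr}M)^2\to0$.

*Step 5: comparison with the optimal error.* Let $\mathcal D=\mathcal D(n-1,D,s)$ and $\bar F=\mathbb E[F\mid\mathcal D]$. Define the $D\times D$ error matrix $\mathcal E=\mathbb E[(F-\bar F)(F-\bar F)^T\mid\mathcal D]$. Given $\mathcal D'$, the best linear estimator of $F_D$ from its own data has error $\operatorname{Tr}M$. Hence

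$$\operatorname{Tr}M\ge\mathbb E[\mathcal E_{DD}\mid\mathcal D'].\tag{S9}$$

The law of $\mathcal E$ is invariant under rotations of the outputs, and $0\preceq\mathcal E\preceq\mathbb E[FF^T\mid\mathcal D]$. Therefore

$$\mathbb E\Big(\mathcal E_{DD}-\frac{\operatorname{Tr}\mathcal E}D\Big)^2\le\frac{2\,\mathbb E\|FF^T\|^2}{D^2}\le C\Big(\frac1D+\mathbb E\operatorname{Tr}\Sigma_w^2\Big)\to0 .$$

Now add an independent white-noise observation of strength $hN$. This is equivalent to raising $s$ to $s+hN$. Given $\mathcal D$, the mean increase of the information density is the information in the new observation, which is at most $\frac12hN\operatorname{Tr}\mathcal E$. By Lemma S2, this conditional mean has standard deviation $o(ND)$. So, in probability,

$$\frac{\operatorname{Tr}\mathcal E}{D}\ge\frac{\mathcal I(t,r+h)-\mathcal I(t,r)}h-o(1).$$

Letting $h\to0$ gives $\mathbb E(\bar\epsilon-\mathcal E_{DD})_+\to0$. By (S9) and Jensen's inequality, $\mathbb E(\bar\epsilon-\operatorname{Tr}M)_+\to0$. Steps 3 and 4 then give $V\ge\bar\epsilon-o(1)$ in probability, and (S7) completes the proof. ∎

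## V. Exchanging the examples for white noise

Let $\omega(g)=gT-1-\log(gT)$. For $e\ge0$,

$$\log(1+e/T)=\min_{g>0}\{ge+\omega(g)\},\tag{S10}$$

and the minimizer solves $e+\omega'(g)=0$. We claim that

$$\mathcal I(t,r)=\min_{g>0}\{\mathcal I(0,r+tg)+t\,\omega(g)\}.\tag{S11}$$

By continuity we may take $t,r>0$. For $0\le\tau\le t$, put $\rho=r+(t-\tau)g$ and

$$H(\tau,g)=\mathcal I(\tau,\rho)+(t-\tau)\,\omega(g),\qquad H_*(\tau)=\min_gH(\tau,g).$$

For $\tau<t$ the minimum is attained, because $\omega$ diverges at $0$ and at $\infty$. A concave function plus a smooth one is differentiable at an interior minimum. A minimizer therefore satisfies $\bar\epsilon(\tau,\rho)+\omega'(g)=0$. It lies in $[1/(T+\kappa(1)),1/T]$, so $H_*$ is Lipschitz.

For any fixed $g$, the first inequality of Proposition S1 and (S10) give

$$H(\tau+\delta,g)-H(\tau,g)\le\mathcal I(\tau,\rho-\delta g)-\mathcal I(\tau,\rho)+\delta g\,\bar\epsilon(\tau,\rho-\delta g)=o(\delta).$$

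Thus $H(\cdot,g)$ is nonincreasing, and so is $H_*$.

Next, let $g$ be a minimizer at $\tau$. Use the second inequality at $(\tau,\rho+\delta g)$, and then concavity:

$$H_*(\tau-\delta)-H_*(\tau)\le\delta\Big[g\,\bar\epsilon(\tau,\rho)+\omega(g)-\log\Big(1+\frac{\bar\epsilon(\tau,\rho+\delta g)}T\Big)\Big]=o(\delta).$$

The last step uses the right continuity of $\bar\epsilon$ and equality in (S10). Thus $H_*$ is also nondecreasing. So $H_*(t)=H_*(0)$, which is (S11).

## VI. Computation of the information in white noise

We now prove (S2) at $t=0$. Inserting the result in (S11) and using (S10) gives (S2) for all $t$, along every subsequence and hence along the whole sequence.

By (S3), we may replace $v_i$ by $\sqrt D\,u_i$, with $u_i$ uniform on $S^{D-1}$. Write $\vartheta=(u,w)$ for a unit, $\Phi(\vartheta)=u\,\phi(w)^T$ and $\lambda=rD$. The observation is

$$\mathcal Y=\sqrt\lambda\sum_{j\le N}\Phi(\vartheta_j)+\zeta .$$

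### A. Decoupling of the hidden units

**Lemma S3.** *With probability at least $1-e^{-d^c}$, there is a set $\mathcal M\subset S^{D-1}\times S^{d-1}$ of size $e^{o(d)}$, depending only on the $\vartheta_j$, such that uniformly in $\vartheta=(u,w)$,*

$$\sum_j\Phi(\vartheta)\cdot\Phi(\vartheta_j)\le\min\Big\{\max_{\vartheta'\in\mathcal M}\Phi(\vartheta)\cdot\Phi(\vartheta'),\ \ \kappa(1)\max_j|w\cdot w_j|\Big\}+o(1).$$

*Proof.* Both sides are $CN$-Lipschitz in $\vartheta$. It suffices to treat a net of mesh $1/(Nd)$, which has $e^{O(d\log d)}$ points. Fix a point of the net, and put $a_j=u\cdot u_j$ and $b_j=w\cdot w_j$. The left side is $\sum_ja_j\kappa_d(b_j)$. Let $\delta=d^{-1/10}$ and $\mathcal A=\{j:|b_j|>\delta\}$.

*Small overlaps.* Let $X_j=\kappa_d(b_j)^2\,\mathbf 1_{j\notin\mathcal A}$. All degrees are at least two, so $X_j\le C\delta^2(b_j^2+1/d)$. For $\ell=cd/\delta^2$ with $c$ small, this gives $\mathbb Ee^{2\ell X_j}\le C$. By Cauchy–Schwarz and hypercontractivity,

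$$\mathbb Ee^{\ell X_j}\le1+\ell\,\mathbb E[X_je^{\ell X_j}]\le1+C\ell\,\mathbb E\kappa_d(b_j)^2 .$$

By (S4), $N\,\mathbb E\kappa_d(b_j)^2=N\sum_kc_k^4/L_k\le d^{-c}$. Hence $\sum_jX_j\le Cd^{-c}+\delta$, except with probability $e^{-cd/\delta}$.

Given the $w_j$, the sum $\sum_{j\notin\mathcal A}a_j\kappa_d(b_j)$ is sub-Gaussian with variance proxy $\sum_jX_j/D$. It is therefore $o(1)$, except with probability $e^{-d^{1+c}}$. A union bound covers the net.

*Large overlaps.* With probability at least $1-e^{-d^c}$, all $|u_i\cdot u_j|$ and $|w_i\cdot w_j|$ with $i\ne j$ are at most $d^{-1/3}$. Any $\lceil2\delta^{-2}\rceil$ units then have Gram matrices within $o(1)$ of the identity in operator norm. It follows that $|\mathcal A|\le2\delta^{-2}$.

Let $a$ and $b$ be the vectors of overlaps indexed by $\mathcal A$, and let $b_*$ be the largest $|b_j|$ among them. Since $\kappa(x)/x$ increases for $x>0$,

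$$\sum_{j\in\mathcal A}a_j\kappa_d(b_j)\le\|a\|\,\|b\|\,\frac{\kappa(b_*)}{b_*}+o(1)\le\min\{\|a\|\,\kappa(\|b\|),\ \kappa(1)\,b_*\}+o(1).$$

Up to $o(1)$, the numbers $\|a\|$ and $\|b\|$ are the lengths of the projections of $u$ and $w$ on the spans of $\{u_j\}_{j\in\mathcal A}$ and $\{w_j\}_{j\in\mathcal A}$. So $\|a\|\kappa(\|b\|)=\Phi(\vartheta)\cdot\Phi(\vartheta')+o(1)$, where $\vartheta'$ consists of the normalized projections.

Let $\mathcal M$ be the union, over all sets of at most $2\delta^{-2}$ units, of the products of symmetric $1/d$-nets of the unit spheres in the two spans. Its size is $e^{O(\delta^{-2}\log d)}=e^{o(d)}$. By symmetry the maximum over $\mathcal M$ is nonnegative, which covers the case of empty $\mathcal A$. ∎

Let $I_1$ be the information in the observation $\sqrt\lambda\,\Phi(\vartheta_1)+\zeta$ of a single unit. For any fixed $\vartheta'$, rotation invariance gives

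$$I_1=\lambda\kappa(1)-\mathbb E\log\mathcal Z(\vartheta'),\qquad\mathcal Z(\vartheta')=\int e^{\lambda\Phi(\vartheta)\cdot\Phi(\vartheta')+\sqrt\lambda\,\Phi(\vartheta)\cdot\zeta}\,d\vartheta,\tag{S12}$$

where $d\vartheta$ is the uniform probability measure. The units are independent, so

$$N\,I(\vartheta_1;\mathcal Y)\le I(\theta;\mathcal Y)\le N\,I(\vartheta_1;\mathcal Y\mid\vartheta_2,\dots,\vartheta_N)=NI_1 .$$

The Donsker–Varadhan inequality gives

$$I(\vartheta_1;\mathcal Y)\ge\lambda\kappa(1)-\mathbb E\log\int e^{\sqrt\lambda\,\Phi(\vartheta)\cdot\mathcal Y}d\vartheta .$$

On the event of Lemma S3, the integral is at most $e^{o(d)}\sum_{\vartheta'\in\mathcal M}\mathcal Z(\vartheta')$. The complementary event contributes $o(1)$ to the expectation, since the exponent is polynomially bounded in $L^2$.

Each $\log\mathcal Z(\vartheta')$ is $O(\sqrt d)$-Lipschitz in $\zeta$, which is independent of $\mathcal M$. The expected maximum over $\mathcal M$ thus exceeds the common mean by $O(\sqrt{d\log|\mathcal M|})=o(d)$. We conclude that $\mathcal I_d(0,r)=2I_1/D+o(1)$.

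### B. A single hidden unit

Replacing $\kappa_d$ by $\kappa$ changes the mean and the covariance of the exponent in (S12) by $O(1)$, uniformly. By Gaussian interpolation, it changes $I_1$ by $O(1)$. We may therefore take $\Phi=(c_k\,u\otimes w^{\otimes k})_k$.

We use Theorem 1.1 of Ref. [23], in the following form. Let $\mathsf X$ be a random $n\times K$ matrix with $\|\mathsf X\|^2\le nK$, and $\mathsf A$ a fixed matrix with $K^\ell$ rows. Observe $\sqrt{2t/n^{\ell-1}}\,\mathsf X^{\otimes\ell}\mathsf A$ and $\mathsf X\sqrt{2h}$ in standard Gaussian noise, where $h\succeq0$. Let $n\mathcal F_n(t,h)$ be the log-likelihood ratio of these observations against pure noise. Suppose that $\mathbb E\mathcal F_n(0,\cdot)$ converges pointwise to a $C^1$ function $\Psi$, and that $\mathbb E\sup|\mathcal F_n-\mathbb E\mathcal F_n|^2\to0$ on compact sets. Then

$$\mathbb E\mathcal F_n(t,0)\to\sup_{h'\succeq0}\inf_{h\succeq0}\big\{\Psi(h)-\operatorname{Tr}(hh')+t\operatorname{Tr}(\mathsf A\mathsf A^Th'^{\otimes\ell})\big\}.\tag{S13}$$

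Take $n=D+d+1$, $K=3$ and $\ell=m+1$. Let the columns of $\mathsf X/\sqrt n$ be $(u,0,0)$, $(0,w,0)$ and $(0,0,1)$. Let $\mathsf A$ have the columns $c_k\,\mathbf e_1\otimes\mathbf e_2^{\otimes k}\otimes\mathbf e_3^{\otimes(m-k)}$. This is our problem with $\lambda=2tn$.

To check concentration, fix the signal by rotation invariance. Gaussian concentration gives $\operatorname{Var}\mathcal F_n=O(1/n)$ at each point. On compact sets, $\mathcal F_n$ is Lipschitz in $(\sqrt t,\sqrt h)$ with a constant bounded in $L^2$, because a Gaussian tensor of side $n$ has injective norm $O(\sqrt n)$. The concentration is therefore uniform.

To compute $\Psi$, note that the columns of $\mathsf X$ have disjoint supports. By (S3), we may replace $u$ and $w$ by Gaussian vectors. With $a_1=\gamma/(1+\gamma)$ and $a_2=1/(1+\gamma)$, we find

$$\Psi(h)=\operatorname{Tr}h-\sum_{i=1,2}\frac{a_i}2\log\Big(1+\frac{2h_{ii}}{a_i}\Big).$$

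The first and last terms in (S13) depend only on diagonal entries. Restricting $h$ to be diagonal can only increase the infimum, and leaves it unchanged when $h'$ is diagonal. We may thus take both matrices diagonal. The infimum is finite only if $h'_{11},h'_{22}<1$ and $h'_{33}\le1$, and the choice $h'_{33}=1$ is optimal. Writing $h'=\operatorname{diag}(p,q,1)$, the limit in (S13) equals

$$\sup_{p,q}\Big\{t\,p\,\kappa(q)-\frac{a_1}2R(p)-\frac{a_2}2R(q)\Big\}.$$

Finally, $I_1=\lambda\kappa(1)/2-n\,\mathbb E\mathcal F_n(t,0)$, where $t\to ra_1/2$ and $\mathbb E\mathcal F_n$ is uniformly Lipschitz in $t$. Hence

$$\frac{2I_1}D\to\min_{p,q}\{R(p)+R(q)/\gamma+r\,e(p,q)\}.$$

This proves (S2). From now on we return to the original network and the full series $\kappa$.

## VII. Minimizers of the action and extreme numbers of outputs

### A. The threshold

Let $E(p,q)$ be the square bracket in Eq. (3), so that

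$$S(p,q)-S(0,0)=R(q)/\gamma-E(p,q).$$

We have $\kappa(q)\le\kappa(1)q^2$ and $R(p)\ge p^2/2$, so $E\le Cpq^2-p^2/2$. It follows that $E/R(q)\le C\min(p,q^2)$. The upper limit of this ratio is also nonpositive as $p\to1$ or $q\to1$. On the other hand, $E>0$ for fixed $q>0$ and small $p$. The supremum in Eq. (3) is therefore positive, finite, and attained at an interior point $(p_c,q_c)$.

For $\gamma<\gamma_c$, the origin is the only minimizer of $S$. For $\gamma>\gamma_c$, the minimum is smaller than $\alpha\log(1+\kappa(1)/T)$.

The point $(p_c,q_c)$ minimizes $S$ at $\gamma_c$. Let $(p,q)$ be a minimizer at a finite $\gamma>\gamma_c$. Adding the two minimality inequalities gives $R(q)\ge R(q_c)$, so $q\ge q_c$. This also holds at $\gamma=\infty$, where $q=1$. Stationarity in $p$ gives $p/(1-p)\ge\alpha\kappa(q_c)/(T+\kappa(1))$. Hence there is $\Delta>0$, independent of $\gamma$, with

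$$e_+\le\kappa(1)-\Delta\qquad\text{for all }\gamma>\gamma_c.\tag{S14}$$

### B. Theorem 1 for $\gamma=0$

The outputs are exchangeable, so $I(P,D,0)/D$ is nonincreasing in $D$. Comparison with any ratio in $(0,\gamma_c)$ gives the lower bound $\alpha\log(1+\kappa(1)/T)$. The same upper bound follows from Sec. III and (S1), since the error in the reduced model is at most $\kappa(1)$.

### C. Theorem 1 for $\gamma=\infty$

Write $I(\theta;\mathcal D)=I(v;\mathcal D\mid w)+I(w;\mathcal D)$. The first term is exactly proportional to $D$. Let $\tilde w$ be $w$ plus independent Gaussian noise of variance $\eta^2$ per entry. Since $\sigma$ is Lipschitz,

$$I(w;\mathcal D)\le I(w;\tilde w)+I(w;\mathcal D\mid\tilde w,v)\le\tfrac12Nd\log(1+\eta^{-2})+CND\eta^2 .$$

So $\mathcal I_d$ is within $(d/D)\log(1+\eta^{-2})+C\eta^2$ of a quantity that does not depend on $D$. Its limit at $\gamma=\infty$ is therefore the limit of the right side of (S2) as $\gamma\to\infty$. This amounts to setting $q=1$ and dropping $R(q)/\gamma$. Theorem 1 is proved. ∎

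## VIII. Computation of the generalization error

Let $\gamma>0$. The right side of (S2) has right derivative $e_-(t)$ at $r=0$, where the argument of $e_\pm$ denotes the load. By concavity,

$$\liminf\epsilon\ge e_-(\alpha),\qquad\limsup\epsilon(\lfloor tN\rfloor,D,rN)\le e_-(t)\quad\text{for }r>0.\tag{S15}$$

For the upper bound on $\epsilon$, we must remove the side channel. We first do so for $0<\gamma<\infty$, using a few held-out examples and a PAC-Bayesian argument [27].

### A. A Lipschitz approximation of the teacher

For each $\eta>0$ there are a constant $C_\eta$ and a $C_\eta$-Lipschitz map $\tilde f:\mathbb R^d\to\mathbb R^D$, depending on $\theta$, such that $\mathbb E\|f-\tilde f\|^2\le\eta D$ for large $d$.

To see this, take a net of mesh $\delta\sqrt d$ in the ball of radius $2\sqrt d$, with at most $(5/\delta)^d$ points. With high probability, $\|w\|_{\rm op}\le2\sqrt N$. Given such a $w$, the vector $f(x)-f(x')$ has independent Gaussian coordinates of variance at most $C\|x-x'\|^2/d$. A union bound over pairs shows that $f$ is $C\sqrt{\log(5/\delta)}$-Lipschitz on the net, with high probability.

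Extend it to $\mathbb R^d$ by Kirszbraun's theorem, and use the zero map on the exceptional event. Comparing both maps with their value at the nearest net point bounds the mean square error by $C\delta^2\log(5/\delta)D+o(D)$. For a measurable choice, take the $L^2$ projection of $f$ on the closed convex set of maps with this Lipschitz constant.

### B. Removing the side channel

Fix $0<t<\alpha$, and put $n=\lfloor tN\rfloor$ and $b=P-n$. The map $\hat f=\mathbb E[\tilde f\mid\mathcal D(n,D,rN)]$ is $C_\eta$-Lipschitz. By (S15), $\mathbb E\|f-\hat f\|^2\le D(e_-(t)+\eta+o(1))$.

Let $\mathsf P_0$ be the law of $\hat f$ given the first $n$ examples, and $\mathsf P_*$ its law when $\theta$ is also given. The side channel carries information at most $CrND$, so $\mathbb E\,\mathrm{KL}(\mathsf P_*\|\mathsf P_0)\le CrND$.

For a map $g$, define the held-out loss $\ell(g)=\sum_{\mu>n}\|y^\mu-g(x^\mu)\|^2$. For $\beta>0$, the law $\mathsf P\propto e^{-\beta\ell}\mathsf P_0$ depends only on the training set. It minimizes $\int\ell\,d\mathsf P+\beta^{-1}\mathrm{KL}(\mathsf P\|\mathsf P_0)$. Comparison with $\mathsf P_*$ gives

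$$\mathbb E\Big[\int\ell\,d\mathsf P+\frac{\mathrm{KL}(\mathsf P\|\mathsf P_0)}\beta\Big]\le bD\big(T+e_-(t)+\eta+o(1)\big)+\frac{CrND}{\beta}.\tag{S16}$$

Let $\tilde\ell$ be the loss with $\tilde f$ in place of $f$ in the labels, and set $\tau=\sqrt\eta$. Then

$$\ell\ge(1-\tau)\,\tilde\ell-\tau^{-1}\sum_{\mu>n}\|f(x^\mu)-\tilde f(x^\mu)\|^2 .\tag{S17}$$

For fixed $\theta$ and a $C_\eta$-Lipschitz $g$, the variable $W=\|\tilde f(x)+\sqrt Tz-g(x)\|$ is $K$-Lipschitz in $(x,z)$, with $K^2=4C_\eta^2+T$. Its mean $\bar W$ satisfies $\bar W^2\ge\|\tilde f-g\|^2+TD-K^2$. Choose $\beta=\tau/(2K^2)$. Since $W^2\ge2\bar WW-\bar W^2$, Gaussian concentration gives

$$\log\mathbb Ee^{-\beta W^2}\le-\beta(1-\tau)\bar W^2 .$$

The held-out pairs $(x^\mu,z^\mu)$ are independent of $(\theta,\mathsf P_0)$. The Donsker–Varadhan inequality therefore gives

$$\mathbb E\Big[\int\tilde\ell\,d\mathsf P+\frac{\mathrm{KL}(\mathsf P\|\mathsf P_0)}\beta\Big]\ge b(1-\tau)\Big(\mathbb E\int\|\tilde f-g\|^2d\mathsf P+TD-K^2\Big).$$

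Combining this with (S16) and (S17), we obtain

$$(1-\tau)^2\Big(\frac1D\,\mathbb E\int\|\tilde f-g\|^2d\mathsf P+T\Big)\le T+e_-(t)+\eta+\tau+\frac{Cr}{\beta(\alpha-t)}+o(1).$$

A sample of $\mathsf P$ is a predictor built from the training set, so its error is at least $\epsilon$. Let $d\to\infty$, then $r\to0$, then $\eta\to0$. This gives $\limsup\epsilon\le e_-(t)$. As $t\uparrow\alpha$, minimizers accumulate at minimizers for load $\alpha$. Hence $\limsup\epsilon\le e_+(\alpha)$.

### C. End of the proof of Theorem 2

For $\gamma=\infty$, the lower bound is in (S15). The upper bound follows because $\epsilon$ is nonincreasing in $D$, and minimizers at large finite $\gamma$ accumulate at minimizers for $\gamma=\infty$.

For $\gamma=0$, the same monotonicity gives $\liminf\epsilon\ge\kappa(1)$. For the upper bound, use the predictor

$$\frac1P\sum_\mu y_a^\mu\sum_{k<\nu}L_kG_k(\hat x\cdot\hat x^\mu).$$

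It is an unbiased estimator of the projection of $f_a$ on harmonics of degree below $\nu$. Its mean squared bias tends to $\kappa(1)$, and its mean variance is $O(\sum_{k<\nu}L_k/P)=o(1)$.

The function $\alpha\mapsto\min S$ is concave, with one-sided derivatives $\log(1+e_\pm/T)$. Hence $e_-=e_+$ outside a countable set.

Finally, the mean relative entropy in Theorem 2 equals

$$\tfrac D2\log(1+\epsilon/T)-\big[I(P+1,D,0)-I(P,D,0)\big].$$

The bracket is nonincreasing in $P$, because the examples are exchangeable. By Theorem 1 at loads slightly above $\alpha$, it is at least $\frac D2[\log(1+e_-/T)-o(1)]$. The difference is therefore $o(D)$ when $e_-=e_+$. ∎

## IX. Computation of the output-output dependence

We prove Theorem 3. The entropy of the noise cancels in the total correlation, so

$$\mathcal C=\frac2{ND}\big[D\,I(P,1,0)-I(P,D,0)\big].$$

Theorem 1 gives its limit. The claims on $\mathcal C$ and $\epsilon$ in parts 1 and 2 follow from Sec. VII A, Eq. (S14) and Theorem 2.

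For the remaining claims, let $\Pi$ be the $L^2$ projection on the harmonics of $\hat x$ of degrees $\nu<k\le m$. Let $F$ be the matrix of Sec. III, and put $\kappa_m=\sum_{\nu<k\le m}c_k^2$. By the Lipschitz property and (b), $\mathbb E\|\Pi f-F\varphi\|^2=o(D)$.

*Alignment.* Let $\gamma_c<\gamma<\infty$. We may normalize the columns of $v$ as in Sec. VI, at a cost $o(D)$. Projection does not increase the error, so

$$\mathbb E\|\langle F\rangle\|^2=\mathbb E\|F\|^2-\mathbb E\|F-\langle F\rangle\|^2\ge D(\kappa_m-\epsilon-o(1)).$$

Restoring the star on the teacher, the left side equals

$$\frac DN\,\mathbb E\Big\langle\sum_{i,j}\Phi(\vartheta_i)\cdot\Phi(\vartheta_j^*)\Big\rangle .$$

Lemma S3 is uniform in $\vartheta$, so it applies to each unit $\vartheta_i$ of the posterior sample. It bounds the sum over $j$ by $\kappa(1)\max_j|\cos(w_i,w_j^*)|+o(1)$. Letting $m\to\infty$ completes part 2.

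*Kernel predictors.* This is the usual dimension argument; compare Ref. [18]. Each $\Pi\hat f_a$ lies in a space of dimension at most $P$ that is determined by the inputs. The row $F_a$ is independent of the inputs. Its covariance has trace $\kappa_m$ and operator norm $\max_kc_k^2/L_k=o(1/P)$. Its mean squared distance from that space is therefore $\kappa_m-o(1)$. Since $\|f_a-\hat f_a\|\ge\|\Pi f_a-\Pi\hat f_a\|$, letting $m\to\infty$ proves part 3.

*Readout overlaps.* Averaged over the data, a posterior sample is distributed as the prior. Jensen's inequality and the standard bound on Gaussian sample covariances give

$$\mathbb E\big\|\langle vv^T\rangle/N-\mathbb 1\big\|_{\rm op}\le\mathbb E\big\|v^*v^{*T}/N-\mathbb 1\big\|_{\rm op}=O\big(\sqrt{D/N}\big).$$

This tends to zero for $\gamma<\infty$, which proves part 4. ∎
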